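\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\del}{\mathrm{d}}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\cube}[1]{\lVert #1\rVert_{\mathcal{I}^N}}
\newcommand{\ua}{\underline{\alpha}}
\newcommand{\oa}{\overline{\alpha}}
\newcommand{\lmax}{\lambda_{\max}(P)}
\newcommand{\lmin}{\lambda_{\min}(P)}

\title{A short proof of practical stability for event-based control with neuronal dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Leaky integrate-and-fire units can control a plant by adding fixed impulses to its state. Eilers, Stapmanns, Dias and Pfister showed that such a loop, with unconnected units, is globally practically asymptotically stable if the corresponding analogue loop has an input-to-state stability (ISS) Lyapunov function with respect to a state offset and an additive disturbance. We give a short, self-contained proof of this theorem under the same assumptions. We keep their change of variables, and replace the subsequent analysis by one elementary step: add a linear function of time to the Lyapunov function and inspect a point where the sum is largest. No auxiliary differential equation, comparison lemma or invariant set is needed, and the bound comes out in closed form. For linear dynamics with a Hurwitz analogue loop, the same step yields their explicit ultimate bound, with twice their decay rate. We also shorten the proof of their tighter bound for a scalar linear plant with two sign-selective units and small leakage.
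\end{abstract}

\section{Introduction}

Neuromorphic controllers imitate neurons by acting through pulses of fixed size, so that only the timing of the pulses carries information~\cite{deweerth,petri24}. The plant runs in open loop between two pulses. A Lyapunov function of its state may therefore increase almost all of the time, and in general one can only expect convergence to a neighbourhood of the target, that is, practical stability.

Three approaches to this problem are relevant here. Petri et al.~\cite{petri24} treat a scalar linear plant with two leaky integrate-and-fire units by following it from event to event. In~\cite{petri25}, they treat multivariable linear plants and units without leakage by bounding the deviation from an analogue trajectory. Eilers et al.~\cite{eilers25}, using an idea related to~\cite{thalmeier}, add a linear combination of the neuronal variables to the state. The result has no jumps and solves the analogue equation with bounded disturbances. Their main theorem~\cite[Thm.~9]{eilers25} deduces global practical asymptotic stability from an input-to-state stability (ISS) Lyapunov function for this disturbed equation. A separate calculation gives an exponential bound for linear dynamics with a Hurwitz analogue loop~\cite[Thms.~2 and~6]{eilers25}.

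The change of variables takes a few lines. Most of the work lies in passing from the Lyapunov inequality to a bound on trajectories. In~\cite[Lem.~15]{eilers25}, as in the standard theory of ISS~\cite{sontagwang,lsw,khalil}, one introduces a scalar nonlinear differential equation, obtains a function of class $\mathcal{KL}$ from its flow, and applies a comparison lemma. Eilers and Pfister~\cite[Thm.~2]{eilers26} have since given a brief proof of a variant for Lipschitz dynamics. There, the ISS bound on trajectories is itself the hypothesis, so this passage is not addressed.

We show that the passage needs only the fact that a function cannot be strictly decreasing just before its maximum. We apply this to $V+\varepsilon t$, where $V$ is the Lyapunov function along the continuous variable of~\cite{eilers25}. The slope $\varepsilon$ is chosen such that a maximum at $t=0$ gives the same estimate as a maximum anywhere else. A single inequality (Lemma~\ref{lem:max}) then controls the overshoot, the decay and the ultimate bound together. Both the nonlinear theorem (Theorem~\ref{thm:nonlinear}) and the linear one (Theorem~\ref{thm:linear}) follow from it.

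Adding a linear function and looking at an extremum is an old device, familiar from the mean value theorem and close in spirit to Ekeland's variational principle~\cite{ekeland}. That an ISS Lyapunov function implies an ISS estimate is also classical~\cite{sontagwang}, as is the use of $\mathcal{KL}$ bounds in which state and time appear as separate factors~\cite{sontag98}; a direct estimate for sampled solutions can be found in~\cite{mrs}. In the linear case, we borrow from~\cite{petri25,eilers26} the idea of subtracting the analogue trajectory. Our contribution is the proof of Lemma~\ref{lem:max} and its use for both theorems, together with a short proof of the tighter scalar bound~\cite[Thm.~4]{eilers25}.

Section~\ref{sec:prelim} recalls the model and the continuous variable. Section~\ref{sec:theory} proves the stability theorems (\ref{sec:stability}) and explains why events do not accumulate (\ref{sec:times}). Section~\ref{sec:conclusion} concludes. The Appendix concerns only the tighter scalar bound. For the main theorem, it suffices to read Section~\ref{sec:prelim}, Lemma~\ref{lem:max}, Definition~\ref{def:iss} and Theorem~\ref{thm:nonlinear}.

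\section{Preliminaries}
\label{sec:prelim}

\subsection{Notation and definitions}

We mostly keep the notation of~\cite{eilers25}. The Euclidean norm is $\nm{\cdot}$. With $\mathcal{I}\coloneqq[0,1]$, we set
\[
  \cube{E}\coloneqq\max_{w\in\mathcal{I}^N}\nm{Ew}
  \quad\text{for }E\in\R^{K\times N}.
\]
A symmetric positive definite matrix $P\succ0$ has extreme eigenvalues $\lmin\le\lmax$ and condition number $\kappa(P)\coloneqq\lmax/\lmin$.

The class $\mathcal{K}$ consists of the continuous, strictly increasing functions $\R_{\ge0}\to\R_{\ge0}$ that vanish at zero. Its unbounded members form the class $\mathcal{K}_\infty$, which is closed under sums, compositions and inverses. A function $\beta(r,t)$ is of class $\mathcal{KL}$ if it is of class $\mathcal{K}$ in $r$ and decreases to zero in $t$.

\begin{definition}[Global practical stability]
A system is globally practically asymptotically stable if, for some $\beta\in\mathcal{KL}$ and $C\ge0$, all solutions satisfy
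$\nm{x(t)}\le\beta(\nm{x(0)},t)+C$.
It is globally practically exponentially stable if one can take $\beta(r,t)=Dre^{-\nu t}$ with $D,\nu>0$. The constant $C$ is called an ultimate bound.
\end{definition}

\subsection{Control loop and state dynamics}

The state $x(t)\in\R^K$ and the neuronal variables $z(t)\in\R^N$ obey
\begin{align}
  \dot x&=f(x)+Bs, & x(0)&=x_0, \label{eq:x}\\
  \dot z&=-\Lambda z+g(x)-\Theta s, & z(0)&=0. \label{eq:z}
\end{align}
Here, $f\colon\R^K\to\R^K$ is the drift, $g\colon\R^K\to\R^N_{\ge0}$ is the input function, and $B\in\R^{K\times N}$. The diagonal matrices $\Theta$ and $\Lambda$ contain the thresholds $\theta_i>0$ and the leakage constants $\lambda_i\ge0$. Unit $i$ has an event whenever $z_i$ reaches $\theta_i$, and $s_i$ is the sum of the unit Dirac masses at these times. Such an event resets $z_i$ to zero and adds the $i$-th column of $B$ to $x$.

A solution is a right-continuous pair $(x,z)$ on an interval $[0,t_{\max})$, $t_{\max}\le\infty$, that satisfies \eqref{eq:x}--\eqref{eq:z} in integrated form. In particular, on compact subintervals there are finitely many events, and $f(x(\cdot))$ and $g(x(\cdot))$ are integrable. Our bounds hold for every solution on its whole interval, with no further regularity of $f$ or $g$.

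Let $w\coloneqq\Theta^{-1}z$. Since $g\ge0$ and each unit is reset at its threshold, $w(t)\in\mathcal{I}^N$. Following~\cite{eilers25}, define the analogue controller and the continuous variable by
\[
  k(x)\coloneqq B\Theta^{-1}g(x),\qquad x_c\coloneqq x+Bw.
\]
Adding $B\Theta^{-1}$ times \eqref{eq:z} to \eqref{eq:x} removes $s$. Thus $x_c$ is locally absolutely continuous and, as $\Theta$ and $\Lambda$ commute,
\begin{equation}
  \dot x_c=f(x)+k(x)-B\Lambda w,\qquad x_c(0)=x_0. \label{eq:xc}
\end{equation}
Relations involving derivatives are understood almost everywhere. Finally, $w\in\mathcal{I}^N$ gives
\begin{equation}
  \nm{x_c-x}\le\cube{B},\qquad \nm{B\Lambda w}\le\cube{B\Lambda}. \label{eq:bounds}
\end{equation}

\section{Theoretical results}
\label{sec:theory}

\subsection{Stability}
\label{sec:stability}

We first prove the basic estimate, and then apply it to linear and to nonlinear dynamics. Let $\ua,\oa,\alpha\in\mathcal{K}_\infty$, and let $V\colon\R^K\to\R_{\ge0}$ be continuously differentiable with
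\begin{equation}
  \ua(\nm{y})\le V(y)\le\oa(\nm{y})\quad\text{for all }y\in\R^K. \label{eq:sandwich}
\end{equation}
We will use the two $\mathcal{K}_\infty$ functions
\begin{equation}
  \chi\coloneqq\ua^{-1}\circ\oa\circ\alpha^{-1},\qquad
  \sigma\coloneqq\alpha+\oa. \label{eq:chi}
\end{equation}

\begin{lem}[Estimate at a maximum]
\label{lem:max}
Let $c,T\ge0$, and let $y\colon[0,T]\to\R^K$ be absolutely continuous with
\begin{equation}
  \tfrac{\del}{\del t}V(y(t))\le-\alpha(\nm{y(t)})+c. \label{eq:diss}
\end{equation}
Then
\begin{equation}
  \nm{y(T)}\le\chi\Big(c+\frac{\sigma(\nm{y(0)})}{1+T}\Big). \label{eq:key}
\end{equation}
\end{lem}

\begin{proof}
Put $r\coloneqq\nm{y(0)}$ and $\varepsilon\coloneqq\sigma(r)/(1+T)$. Let $\tau$ maximise the absolutely continuous function $\varphi(t)\coloneqq V(y(t))+\varepsilon t$ on $[0,T]$. We claim that
\begin{equation}
  \alpha(\nm{y(\tau)})\le c+\varepsilon. \label{eq:claim}
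\end{equation}
If $\tau=0$, then $\varepsilon T\le\varphi(T)\le\varphi(0)\le\oa(r)$, and so $\varepsilon=\sigma(r)-\varepsilon T\ge\alpha(r)$. If $\tau>0$ and \eqref{eq:claim} failed, then \eqref{eq:diss} and the continuity of $\alpha(\nm{y(\cdot)})$ would give $\dot\varphi<0$ on an interval ending at $\tau$, contradicting maximality.

Since $\varphi(T)\le\varphi(\tau)$ and $\tau\le T$, we conclude that
\[
  \ua(\nm{y(T)})\le V(y(T))\le V(y(\tau))\le\oa\big(\alpha^{-1}(c+\varepsilon)\big).\qedhere
\]
\end{proof}

For linear dynamics, we apply the lemma to the deviation of $x_c$ from the analogue trajectory, which starts at zero.

\begin{thm}[Linear dynamics]
\label{thm:linear}
Let $f(x)=Ax$ and $k(x)=-Fx$, and let $H\coloneqq A-F$ be Hurwitz. Let $P\coloneqq\int_0^\infty e^{H^\intercal t}e^{Ht}\,\del t\succ0$, so that $PH+H^\intercal P=-I$, and put $p\coloneqq\cube{P(HB+B\Lambda)}$. Then \eqref{eq:x}--\eqref{eq:z} is globally practically exponentially stable, with
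\begin{equation}
\begin{split}
  \nm{x(t)}\le{}&\sqrt{\kappa(P)}\,\nm{x_0}\,e^{-t/(2\lmax)}\\
  &+2\sqrt{\kappa(P)}\,p+\cube{B}.
\end{split}
\label{eq:linear}
\end{equation}
\end{thm}

\begin{proof}
Let $\xi(t)\coloneqq e^{Ht}x_0$ and $y\coloneqq x_c-\xi$. By \eqref{eq:xc}, we have $y(0)=0$ and $\dot y=Hy-(HB+B\Lambda)w$. Hence $V(y)\coloneqq y^\intercal Py$ satisfies
\[
  \tfrac{\del}{\del t}V(y)\le-\nm{y}^2+2p\nm{y}\le-\tfrac12\nm{y}^2+2p^2.
\]
With $\ua(r)=\lmin r^2$, $\oa(r)=\lmax r^2$ and $\alpha(r)=r^2/2$, we have $\chi(r)=\sqrt{2\kappa(P)r}$, and Lemma~\ref{lem:max} gives
\begin{equation}
  \nm{x_c(t)-e^{Ht}x_0}\le2\sqrt{\kappa(P)}\,p. \label{eq:track}
\end{equation}
Moreover, $\frac{\del}{\del t}V(\xi)=-\nm{\xi}^2\le-V(\xi)/\lmax$. Thus $e^{t/\lmax}V(\xi(t))$ does not increase, which bounds $\nm{\xi(t)}$ by the first term in \eqref{eq:linear}. Now add \eqref{eq:track} and \eqref{eq:bounds}.
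\end{proof}

This is \cite[Thm.~6]{eilers25}, with the same $P$ and the same ultimate bound, and with decay rate $1/(2\lmax)$ instead of $1/(4\lmax)$. Together, \eqref{eq:track} and \eqref{eq:bounds} also give the emulation error bound of \cite[Thm.~1]{eilers26}, which is obtained there by repeating the calculation of~\cite{eilers25}.

For a scalar state, take $f(x)=ax$, $k(x)=-bx$ and $\Lambda=\lambda I$, with $\mu\coloneqq b-a>0$. Then $P=1/(2\mu)$ and $2p=|1-\lambda/\mu|\,\cube{B}$, so \eqref{eq:linear} reads
\[
  |x(t)|\le|x_0|e^{-\mu t}+\big(1+|1-\lambda/\mu|\big)\cube{B},
\]
which contains \cite[Thm.~2]{eilers25}. The constant improves if the leakage is small and each of two units responds to only one sign of the state \cite[Thm.~4]{eilers25}.

\begin{thm}[Tighter bound for a scalar state]
\label{thm:scalar}
Let $K=1$, $N=2$, $f(x)=ax$, $k(x)=-bx$ and $\Lambda=\lambda I$, with $\mu\coloneqq b-a>0$ and $\lambda\le\mu$. Suppose that $g_1$ vanishes on $(-\infty,0]$ and $g_2$ on $[0,\infty)$. Then
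\begin{equation}
  |x(t)|\le|x_0|e^{-\mu t}+\nm{B}_{\mathcal{I}^2}. \label{eq:scalar}
\end{equation}
\end{thm}

We prove this in the Appendix and do not use it elsewhere. We turn to the main theorem, whose hypothesis is that of \cite[Def.~8]{eilers25}.

\begin{definition}[ISS Lyapunov function]
\label{def:iss}
A continuously differentiable function $V$ is an ISS Lyapunov function for the analogue system
\begin{equation}
  \dot y=f(y+d_1)+k(y+d_1)+d_2 \label{eq:analogue}
\end{equation}
if there are $\ua,\oa,\alpha,\gamma_1,\gamma_2\in\mathcal{K}_\infty$ such that \eqref{eq:sandwich} holds and, for all $y,d_1,d_2\in\R^K$,
\begin{equation}
\begin{split}
  &\nabla V(y)\cdot\big(f(y+d_1)+k(y+d_1)+d_2\big)\\
  &\qquad\le-\alpha(\nm{y})+\gamma_1(\nm{d_1})+\gamma_2(\nm{d_2}).
\end{split}
\label{eq:iss}
\end{equation}
\end{definition}

\begin{thm}[Nonlinear dynamics]
\label{thm:nonlinear}
If \eqref{eq:analogue} has an ISS Lyapunov function, then \eqref{eq:x}--\eqref{eq:z} is globally practically asymptotically stable, with
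\begin{equation}
  \nm{x(t)}\le\beta(\nm{x_0},t)+\eta_1(\cube{B})+\eta_2(\cube{B\Lambda}). \label{eq:main}
\end{equation}
In terms of \eqref{eq:chi}, the functions $\beta\in\mathcal{KL}$ and $\eta_1,\eta_2\in\mathcal{K}_\infty$ are
\begin{gather*}
  \beta(r,t)=\chi\Big(\frac{3\sigma(r)}{1+t}\Big),\\
  \eta_1(r)=r+\chi(3\gamma_1(r)),\qquad\eta_2(r)=\chi(3\gamma_2(r)).
\end{gather*}
\end{thm}

\begin{proof}
By \eqref{eq:xc}, $y=x_c$ solves \eqref{eq:analogue} with $d_1=x-x_c$ and $d_2=-B\Lambda w$. By \eqref{eq:bounds} and \eqref{eq:iss}, it satisfies \eqref{eq:diss} with $c\coloneqq\gamma_1(\cube{B})+\gamma_2(\cube{B\Lambda})$. Lemma~\ref{lem:max} and \eqref{eq:bounds} give
\[
  \nm{x(t)}\le\cube{B}+\chi\Big(c+\frac{\sigma(\nm{x_0})}{1+t}\Big).
\]
The argument of $\chi$ is a sum of three non-negative terms, so it is at most three times the largest of them. This yields \eqref{eq:main}.
\end{proof}

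\begin{rem}[Comparison to existing proofs]
Theorem~\ref{thm:nonlinear} is \cite[Thm.~9]{eilers25} with explicit functions. The proof given there shifts $V$ by a level that depends on the disturbances, sets up a scalar differential equation for the shifted quantity, uses that its flow is of class $\mathcal{KL}$, and invokes the comparison lemma \cite[Lem.~3.4]{khalil}. The usual textbook proof shows that a sublevel set is invariant and applies a $\mathcal{KL}$ comparison result such as \cite[Lem.~4.4]{lsw} outside it. Either route takes some care, because a $\mathcal{K}_\infty$ function need not be locally Lipschitz. Lemma~\ref{lem:max} replaces all of these steps, including the cited results. It also shows that $\beta$, $\eta_1$ and $\eta_2$ depend only on the five functions in Definition~\ref{def:iss}.

The formula for $\beta$ is not meant to give the best decay rate. For quadratic $\ua,\oa,\alpha$, it decays like $(1+t)^{-1/2}$, whereas a comparison argument gives exponential decay. No rate is asserted in \cite[Thm.~9]{eilers25}, and the rates asserted in~\cite{eilers25} for linear dynamics are covered by Theorems~\ref{thm:linear} and~\ref{thm:scalar}.
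\end{rem}

\subsection{Minimum inter-event times}
\label{sec:times}

We did not assume that $t_{\max}=\infty$. If $f$ and $g$ are continuous, this holds for every maximal solution under the assumptions of any of the theorems above. Indeed, $x$ is bounded on $[0,t_{\max})$, so $\dot z_i\le G$ between events for some $G>0$. As in \cite[Thm.~11]{eilers25}, consecutive events of unit $i$ are then at least $\theta_i/G$ apart. If $t_{\max}$ were finite, there would be finitely many events, after which $(x,z)$ would have a bounded derivative and hence a limit at $t_{\max}$. After any events due at that time, Peano's existence theorem would prolong the solution.

\section{Conclusion}
\label{sec:conclusion}

Once the jumps have been cancelled as in~\cite{eilers25}, an ISS Lyapunov function for the analogue loop gives practical stability by evaluation at one well-chosen time. The same estimate gives the known ultimate bound for linear dynamics with a Hurwitz analogue loop.

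Theorem~\ref{thm:nonlinear} uses the neuronal dynamics only through \eqref{eq:xc} and \eqref{eq:bounds}. Its proof therefore applies to any controller for which a continuous variable within a bounded distance of the state solves \eqref{eq:analogue} with bounded disturbances. For the connected units of \cite[Sec.~III-C]{eilers25}, such bounds require a separate argument, which we have not revisited.

\appendix

\begin{proof}[Proof of Theorem~\ref{thm:scalar}]
Write $M\coloneqq\nm{B}_{\mathcal{I}^2}$ and $q\coloneqq Bw$, so that $x_c=x+q$ and $|q|\le M$. Between events,
\[
  \dot x=ax,\qquad\dot q=-\lambda q-bx.
\]
As observed in~\cite{petri24,eilers25}, $x$ keeps its sign between events, so at most one unit is charged at a time. By induction, $z$ and hence $q$ vanish after every event. Consequently, $q$ is zero or has the sign of $-bx$.

If $b\le0$, this gives $|x|\le|x_c|$. Then \eqref{eq:scalar} follows from \eqref{eq:track}, since $\kappa(P)=1$ and $2p=(1-\lambda/\mu)M\le M$.

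Let $b>0$, and put $X\coloneqq|x|$ and $Q\coloneqq|q|$. Between events, $\dot X=aX$ and $\dot Q=bX-\lambda Q$. Since $x_c$ is continuous, an event maps $(X,Q)$ to $(|X-Q|,0)$. Define
\[
  \rho\coloneqq\max(a+\lambda,0)/b\in[0,1],\qquad h\coloneqq X-\rho Q.
\]
Between events, $\dot h=-\lambda h$ if $a+\lambda\ge0$, and $\dot h=ah$ with $a<0$ otherwise. As $h=X\ge0$ initially and after each event, $h$ is non-negative, and it does not increase between events. We claim that at all times at least one of the inequalities
\[
  \text{(i)}\ \ X-Q\le|x_0|e^{-\mu t},\qquad
  \text{(ii)}\ \ h\le(1-\rho)M
\]
holds. Since $Q\le M$, either of them implies \eqref{eq:scalar}.

Inequality (i) holds at $t=0$. Between events, (ii) is preserved because $h$ does not increase, and (i) is preserved because
\[
  \dot X-\dot Q=-\mu X+\lambda Q\le-\mu(X-Q).
\]
Now consider an event, with $X,Q,h$ denoting the values just before it. If $X\ge Q$, the event leaves $X-Q$ unchanged and replaces $h$ by $X-Q\le h$, so it preserves each of (i) and (ii). If $X<Q$, the new value of $h$ is
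\[
  Q-X=(1-\rho)Q-h\le(1-\rho)M,
\]
so (ii) holds afterwards.
\end{proof}

Separating the events that change the sign of $x$ is the idea of \cite[Thm.~14]{eilers25}, where the ratio $(a+\lambda)/b$ also occurs. The quantity $h$ replaces the explicit solution formulas used there, and makes it unnecessary to distinguish equal from unequal amplitudes.

\end{document}
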